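# Kernel Alignment Regret Bounds for Online Kernel Selection in Nearly Constant Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to attain kernel alignment regret bounds for online kernel selection with the hinge loss. Let $\mathcal A_i$ be the alignment of the $i$-th of $K$ kernels, and let $\mathcal A_*=\min_i\mathcal A_i$. Liao and Li proved a high-probability regret of $\tilde O(\sqrt{K\mathcal A_i})$ in $O(T/K)$ time per round, and asked whether regret $O(\sqrt{\mathcal A_*})$ is possible in time $O(\mathcal A_*)$. We give an algorithm with high-probability regret $O(\sqrt{\mathcal A_i\Lambda}+\Lambda)$ against every kernel, where $\Lambda=O(\ln(K\ln T/\delta))$. Its **total** time over all $T$ rounds is $\tilde O(T+K(1+\mathcal A_*)^2)$. The amortized time is therefore $\tilde O(1+\mathcal A_*)$ when $K(1+\mathcal A_*)\le T$, and polylogarithmic when $K(1+\mathcal A_*)^2\le T$. The algorithm does not know the alignments and assumes no eigenvalue decay. We also show that $\tilde\Omega(T+\mathcal A_*^2)$ kernel evaluations are necessary, so for fixed $K$ the total time is optimal up to logarithmic factors.

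**Keywords:** Model selection · Online learning · Kernel method · Amortized complexity

## 1 Introduction

The performance of an online kernel method depends on its kernel, and a good kernel is seldom known before the data arrive. In online kernel selection, a learner holds candidates $\kappa_1,\dots,\kappa_K$ and predicts the labels of a sequence $\{(\mathbf x_t,y_t)\}_{t=1}^T$. Its real-valued predictions $\hat y_t$ are compared with a ball $\mathbb H_i$ in each candidate RKHS through the regret

$$\mathrm{Reg}_T(\mathbb H_i)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).\tag{1}$$

Liao and Li [1] bounded (1) for the hinge loss in terms of the alignment $\mathcal A_i$, which is the total variance of the signed features under $\kappa_i$. Their main theorem [1, Theorem 3] gives regret $\tilde O(\sqrt{K\mathcal A_i})$ in $O(T/K)$ time per round. This improves on worst-case regret bounds when $K\mathcal A_i=o(T)$.

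That algorithm and its successors [2, 3] evaluate a whole kernel expansion in every round. Yet small alignment means that most examples lie close to one point in feature space, up to sign. We ask whether such examples can be processed almost for free, without enlarging the regret.

We show that they can. The table compares the results, omitting norms and logarithmic factors and assuming $\mathcal A_*\ge1$.

| Result | Regret | Guarantee | Total time |
|---|---|---|---|
| [1, Theorem 1] | $\sqrt{\mathcal A_i}$, all $i$ | high probability | $KT^2$ |
| [1, Theorem 3] | $\sqrt{K\mathcal A_i}$, all $i$ | high probability | $T^2/K$ |
| [3], memory $K\mathcal A_*$ | $\sqrt{\mathcal A_*}$, best-aligned kernel | expectation | $K\mathcal A_*T$ |
| **Theorems 1–2, $\beta=1$** | $\sqrt{\mathcal A_i}$, all $i$ | high probability | $T+K\mathcal A_*^2$ |
| **Theorems 1–2, $\beta=K$** | $\sqrt{K\mathcal A_i}$, all $i$ | high probability | $T+K\mathcal A_*+\mathcal A_*^2/K$ |

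Two constructions give the improvement. The first is a single-kernel learner whose prediction cost is proportional to the squared distance between the current example and a stored anchor. The second is an aggregation rule that consults only logarithmically many learners in most rounds, yet trains all of them and pays only logarithmically for $K$ in the regret.

### 1.1 Related work

The closest results are due to Li and Liao. For one kernel, they obtain regret $O(\sqrt{\mathcal A})$ in $O(\ln^2T)$ time per round when the kernel matrix has exponentially decaying eigenvalues [2]. Without that assumption, their bound is $O((\mathcal AT)^{1/4})$ in time $O(\sqrt{\mathcal AT})$. For $K$ kernels and memory $R$, they obtain expected regret $\tilde O(\sqrt{R/K}+\mathcal A_i\sqrt{K/R})$, with per-round time linear in $R$ [3].

Several of our ingredients have precedents.

- Randomly skipping support vectors appears in [4], and [1, 3] sample an example according to its distance from an estimated mean gradient.
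- Our rule for moving the anchor is modeled on Meyerson's online facility location algorithm [5].
- Competing with a rescaled hypothesis is a device from Perceptron-type analyses; see [6], which also covers exponential weights.
- Downward-biased importance weights come from implicit exploration [7, 8].
- Replacing one heavily weighted update by many small ones follows [9].

Prediction from a few experts per round is studied in [10], and disagreement among experts is used to save labels in [11]. Our lower bound uses the kernel oracle model of Cesa-Bianchi, Mansour and Shamir [12], who treat batch learners that return a kernel expansion.

## 2 Problem Setting

Let $\mathcal I_T=\{(\mathbf x_t,y_t)\}_{t\in[T]}$ be an arbitrary sequence fixed in advance, with $y_t\in\{-1,1\}$, and let $\ell(a,y)=\max\{0,1-ya\}$. As in [1], we assume $\kappa_i(\mathbf x,\mathbf x)\in[1,D]$ and take $\mathbb H_i=\{f\in\mathcal H_i:\|f\|\le U\}$ with $U\ge D$. Let $f_i^*$ minimize the cumulative loss over $\mathbb H_i$, and let $L_i^*$ be its loss.

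As in [2, 3], the learner sees $\mathbf x_t$ before choosing its hypothesis. Our predictions lie in $[-1,1]$. Each is the value at $\mathbf x_t$ of the hypothesis $\hat y_t\kappa_1(\mathbf x_t,\cdot)/\kappa_1(\mathbf x_t,\mathbf x_t)\in\mathbb H_1$.

A kernel evaluation, an elementary real operation and a uniform random draw each take unit time. Given $\delta\in(0,1)$, put

$$V=U\sqrt D,\qquad G=\lceil\log_2T\rceil+2,\qquad \Lambda=\ln\frac{12KG}{\delta},\qquad \Lambda'=\ln\frac{8T}{\delta}.$$

The notation $\tilde O$ hides powers of $\ln(KVT/\delta)$, and $(a)_+=\max\{a,0\}$.

**Definition 1 (Alignment [1]).** With $z_t=y_t\kappa_i(\mathbf x_t,\cdot)$ and $\mu=\frac1T\sum_tz_t$,

$$\mathcal A_i=\sum_{t=1}^T\kappa_i(\mathbf x_t,\mathbf x_t)-\frac1T\mathbf Y^\top\mathbf K_{\kappa_i}\mathbf Y=\sum_{t=1}^T\|z_t-\mu\|^2 .$$

We use the inequality $L_i^*\le\mathcal A_i$ from [1]. To verify it, note that $\mu\in\mathbb H_i$. Since $\|z_t\|\ge1$, we have $2(1-\langle\mu,z_t\rangle)\le(1-\|\mu\|^2)_++\|z_t-\mu\|^2$ and $T(1-\|\mu\|^2)\le\mathcal A_i$. Summing over $t$ gives the claim.

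## 3 A High-probability Regret Bound in Small Amortized Time

### 3.1 Warm-up: a single kernel

Fix a kernel $\kappa_i$ and parameters $0<\tau\le\gamma\le1/32$. Let $\phi(\mathbf x)=\kappa_i(\mathbf x,\cdot)/\sqrt D$, so that $\|\phi(\mathbf x)\|\le1$. Define

$$J=\lceil\log_2(2V/\gamma)\rceil,\qquad b_0=1,\qquad b_j=j2^{1-j}\ \ (1\le j\le J),\qquad \rho_j=b_j^2\,\tau/\gamma\le1 .$$

We write each feature as a signed anchor plus a residual, and keep a separate hypothesis for each scale of the residual. Small residuals can be subsampled heavily, so the hypotheses responsible for them stay short. The contribution of the anchor is cached.

**Algorithm 1: anchored learner $(\kappa_i,\gamma,\tau)$.** The state consists of an anchor $c\in\mathcal H_i$ and a vector $\theta=(\theta^0,\dots,\theta^J)\in\mathcal H_i^{J+1}$, both initially zero, together with the cached number $\langle\theta^0,c\rangle$.

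- **Evaluate$(\mathbf x)$.** Choose $\sigma\in\{-1,1\}$ to minimize $r=\|\phi(\mathbf x)-\sigma c\|$; then $r^2\le2$. Define $\psi\in\mathcal H_i^{J+1}$ as follows. Set $\psi^0=\sigma c$. If $2^{1-j}<r\le2^{2-j}$ for some $j\in[J]$, set $\psi^j=j(\phi(\mathbf x)-\sigma c)$. All other blocks are zero. Return $\langle\theta,\psi\rangle$ clipped to $[-1,1]$.
- **Train$(y)$.** Compute the margin $m=y\langle\theta,\psi\rangle$. If $m\ge1$, do nothing. Otherwise perform an *update*. Independently for each nonzero block, let $\hat\psi^j=\psi^j/\rho_j$ with probability $\rho_j$, and $\hat\psi^j=0$ otherwise. Replace $\theta$ by the projection of $\theta+\tau y\hat\psi$ onto the ball of radius $4V$.
- **Refresh.** With probability $r^2/2$, set $c=\phi(\mathbf x)$ and recompute the cached number.

In any round, the learner is either left alone, or evaluated once, trained some number $w_t\ge0$ of times, and refreshed. These choices may depend on everything that precedes them. Let $M$ count the updates, let $m_1,\dots,m_M$ be their margins, and let $S$ be the sum of $r^2$ over all evaluations.

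**Lemma 1.** *Fix $f\in\mathbb H_i$ and let $F=\sum_tw_t\,\ell(f(\mathbf x_t),y_t)$. With probability at least $1-2e^{-\Lambda}$, at all times,*

$$\sum_{k=1}^M(1-m_k+\gamma)\le(1+17\gamma)F+\frac{63V^2\Lambda}{\tau},\qquad M\le4F+\frac{126V^2\Lambda}{\tau}.$$

**Lemma 2.** *With probability at least $1-2e^{-\Lambda}$, at all times, $S\le36G\Lambda(\mathcal A_i+1)$.*

All proofs are in the supplementary material at the end of the paper.

### 3.2 A Lazy Selection Algorithm

Let $\beta\ge1$ be a balancing factor. The algorithm runs in epochs and discards its state between them. Epoch $k\ge1$ has a loss allowance $B$ and a rate $\eta$:

$$B=B_k=2^{17+k}V^2\Lambda,\qquad \eta=\min\Big\{2^{-9},\sqrt{\beta V^2\Lambda/B}\Big\}.$$

Consequently

$$V^2\Lambda\le\eta^2B\le\beta V^2\Lambda.\tag{2}$$

For each $i\in[K]$ and each $\gamma\in\Gamma=\{\eta,2\eta,4\eta,\dots\}\cap(0,1/32]$, create a learner $e=(i,\gamma)$ with $\tau=V^2\Lambda/(\gamma B)$. By (2), $\tau\le\eta\le\gamma$. The number of learners is $N=K|\Gamma|$, which is at most $3KG$ for $k\le G$.

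An update with margin $m$ is *charged* $\min\{2,1-m\}+\eta$. Let $H_e$ be the total charge of learner $e$. All learners start active, and some are later retired. Define

$$W=\sum_{e\text{ active}}\exp(-\eta H_e),\qquad p_e=\frac{\exp(-\eta H_e)}{W},\qquad Z=-\frac1\eta\ln\frac WN .$$

The quantity $Z$ starts at zero and never decreases. It is infinite if no learner is active.

Let $v_e$ be the value that learner $e$ would return on $\mathbf x_t$. It is computed only when needed, and at most once per round. For a tentative label $s$, the mass and the mean size of the dissent from $s$ are

$$q=\sum_ep_e\,\mathbb I[sv_e<1],\qquad u=\sum_ep_e(1-sv_e)\le2q .$$

The algorithm predicts $s$ unless a sampled learner dissents. When it does follow the dissent, it subtracts $28\eta$ from $u$, and this deduction pays for the variance of the importance weights. Let $n_0$ be the least odd integer that is at least $18\Lambda'$, and let $n_1=\lceil\Lambda'/\eta\rceil$.

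**Algorithm 2: LazyKS, round $t$.** All draws are independent samples from $p$, and $\mathrm{sign}(0)=1$.

1. Draw $n_0$ learners, and let $s$ be the majority of their values $\mathrm{sign}(v_e)$.
2. Draw one more learner $e$. Raise an *alarm* if $sv_e<1$.
3. On an alarm, run a *screen*. If $N\le n_1$, the screen passes automatically. Otherwise draw $n_1$ learners, and pass if at least $8\eta n_1$ of them have $sv_e<1$.
4. If the screen passes, evaluate all active learners and compute $q$ and $u$. If also $q\ge4\eta$, call the round *inspected*.
5. Predict $\hat y_t=s\big(1-(u-28\eta)_+/q\big)$ in an inspected round, and $\hat y_t=s$ otherwise.
6. Receive $y_t$. If $y_t\ne s$, set $w_t=1$. If $y_t=s$ and the round is inspected, let $w=\lceil1/q\rceil$ and set $w_t=w$ with probability $(1-\eta w)/(qw)$. In all remaining cases set $w_t=0$.
7. If $w_t\ge1$, evaluate every active learner and train it $w_t$ times.
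8. Refresh each learner evaluated in this round. Retire it if its counters satisfy $M>12B$ or $S>36G^3\Lambda B\gamma^2/\eta^2$.
9. If $Z\ge B$, the epoch is *complete*, and the next one begins.

When $q\ge4\eta$, we have $1\le qw\le2$ and $\eta w\le1/2$. The probability in step 6 therefore lies in $[1/4,1]$.

### 3.3 Regret Bound

A round has a *sampling failure* in any of three cases:

- the learners with $\mathrm{sign}(v_e)=s$ have mass below $1/3$;
- a screen rejects although $q\ge14\eta$;
- a non-automatic screen passes although $q<4\eta$.

**Lemma 3.** *With probability at least $1-\delta/4$, no round has a sampling failure. In any given epoch, each of the following holds with probability at least $1-e^{-\Lambda}$, where sums range over the epoch.*

*(a) Either a sampling failure occurs, or $\sum_t\ell(\hat y_t,y_t)\le\min\{Z,B\}+110\eta B$, with $Z$ taken at the end of the epoch.*

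*(b) For a fixed $f\in\mathbb H_i$, $\sum_tw_t\,\ell(f(\mathbf x_t),y_t)\le\sum_t\ell(f(\mathbf x_t),y_t)+2\eta B$.*

The three lemmas yield the regret bound.

**Theorem 1.** *For every $\beta\ge1$, with probability at least $1-\delta$, LazyKS satisfies*

$$\mathrm{Reg}_T(\mathbb H_i)=O\Big(V\sqrt{\beta\,\mathcal A_i\,\Lambda}+\sqrt\beta\,V^2\Lambda\Big)\qquad\text{for all }i\in[K],$$

*where the implied constant is absolute.*

For $\beta=1$, the factor $\sqrt K$ in [1, Theorem 3] becomes $\sqrt{\ln K}$. No parameter of the algorithm depends on an alignment.

### 3.4 Time Complexity Analysis

**Theorem 2.** *With probability at least $1-\delta$, the bound of Theorem 1 holds and the total running time of LazyKS is*

$$\tilde O\Big(T+K\min_{i\in[K]}\Big\{\frac{(L_i^*)^2}{\beta}+V^2\mathcal A_i+V^4\Big\}\Big).$$

*On the same event, the space and the time of any single round are $\tilde O(KV^2+K\mathcal A_*/\beta)$.*

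**Remark 1.** For constant $U$ and $D$, the inequality $L_i^*\le\mathcal A_i$ gives total time $\tilde O(T+K+K\mathcal A_*+K\mathcal A_*^2/\beta)$. One well-aligned kernel thus controls the time spent on all the others, however poor they are. The term $T$ carries no factor $K$.

## 4 Regret-Time Trade-off

In this section $U$ and $D$ are constants.

### 4.1 Upper Bounds

Substituting into Theorem 1 and Remark 1 gives the following.

**Corollary 1.** *Let $\bar{\mathcal A}=1+\mathcal A_*$. Each statement holds with probability at least $1-\delta$.*

*(i) For $\beta=1$, the regret against every $\mathbb H_i$ is $O(\sqrt{\mathcal A_i\Lambda}+\Lambda)$, and the amortized time per round is $\tilde O(1+K\bar{\mathcal A}^2/T)$. This is $\tilde O(\bar{\mathcal A})$ if $K\bar{\mathcal A}\le T$, and $\tilde O(1)$ if $K\bar{\mathcal A}^2\le T$.*

*(ii) For $\beta=K$, the regret is $\tilde O(\sqrt{K(1+\mathcal A_i)})$, and the amortized time is $\tilde O(1+K\bar{\mathcal A}/T+\bar{\mathcal A}^2/(KT))$.*

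**Remark 2.** The regime $K\bar{\mathcal A}\le T$ is the one in which [1, Theorem 3] improves on $\sqrt T$ regret. In this regime, part (i) answers the closing question of [1] in the amortized sense, up to logarithms, and is usually much faster than that question asks.

For example, take $K=T^{1/2}$ and $\mathcal A_*=T^{1/4}$. Then [1, Theorem 3] gives regret $T^{3/8}$ in time $T^{1/2}$ per round, and [3] gives expected regret $T^{1/8}$ in time $T^{3/4}$ per round. LazyKS gives regret $\tilde O(T^{1/8})$ in polylogarithmic amortized time.

### 4.2 A Lower Bound

An *oracle algorithm* accesses the kernel and the instances only by requesting values $\kappa(\mathbf x_a,\mathbf x_b)$ for instances it has received. It may be randomized, use unlimited computation and memory, and make arbitrary predictions. LazyKS is an oracle algorithm.

**Theorem 3.** *There are absolute constants $c_0,A_0>0$ with the following property. Let $K=D=1$, $U\ge3$, $A_0\le A\le T$ and $1\le h\le A^{1/8}$. Suppose that, for every kernel and sequence with alignment at most $A$, an oracle algorithm with probability at least $3/4$ has regret at most $h\sqrt A$ and makes at most $Q$ requests. Then*

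$$Q\ge c_0\Big(T+\frac{A^2}{h^8\ln^3A}\Big).$$

*The second term remains a lower bound if only the first $A/4$ rounds are counted.*

For fixed $K$, the total time in Corollary 1(i) is thus optimal up to logarithms. Amortization is also necessary, since some single round must cost $\tilde\Omega(A)$. This matches the per-round bound of Theorem 2.

## 5 Conclusion

Regret of order $\sqrt{\mathcal A_i}$ against every candidate kernel is attainable with high probability in total time $\tilde O(T+K(1+\mathcal A_*)^2)$. For fixed $K$, no oracle algorithm is faster by more than logarithmic factors. The constants have not been optimized, and we report no experiments. The optimal dependence of the time on $K$, and the exact trade-off for large $\beta$, are not determined here.

## Supplementary Material

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\omega$ with probability at most $e^{-\omega}$.

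In particular, let $I_k$ be adapted indicators with conditional means $\pi_k$. Both $\exp\sum(I_k-2\pi_k)$ and $\exp\sum(\pi_k/2-I_k)$ are supermartingales. Hence each of the inequalities

$$\sum I_k\le2\sum\pi_k+\omega,\qquad \sum\pi_k\le2\sum I_k+2\omega\tag{3}$$

holds at all times with probability at least $1-e^{-\omega}$.

### A Proof of Lemma 1

The vector $\psi$ has at most two nonzero blocks, with $\|\psi^0\|\le1$ and $\|\psi^j\|\le2b_j\le2$. Also $b_j\ge2^{1-J}\ge\gamma/(2V)$. Therefore

$$\mathbb E\hat\psi=\psi,\quad \|\psi\|^2\le5,\quad \mathbb E\|\hat\psi\|\le3,\quad \mathbb E\|\hat\psi\|^2\le5\gamma/\tau,\quad \tau\|\hat\psi\|\le5V.\tag{4}$$

Lift $f$ to $\bar f=\sqrt D\,(f,\ f/1,\ f/2,\dots,f/J)$. Its norm is at most $V\sqrt{1+\pi^2/6}\le2V$. If $r>2^{1-J}$, then $\langle\bar f,\psi\rangle=f(\mathbf x)$. Otherwise the two sides differ by at most $V2^{1-J}\le\gamma$. Summing over the updates,

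$$\sum_{k=1}^My_k\langle\bar f,\psi_k\rangle\ge(1-\gamma)M-F.\tag{5}$$

Fix $\alpha\in[1,2]$, so that $\|\alpha\bar f\|\le4V$. With $\theta_k$ the state before update $k$, put

$$X_k=y_k\langle\hat\psi_k,\theta_k-\alpha\bar f\rangle+\tfrac\tau2\|\hat\psi_k\|^2 .$$

Projection is nonexpansive, so $\|\theta_{k+1}-\alpha\bar f\|^2\le\|\theta_k-\alpha\bar f\|^2+2\tau X_k$. Telescoping gives $\sum_kX_k\ge-8V^2/\tau$.

By (4), $|X_k|\le11V\|\hat\psi_k\|\le55V^2/\tau$. Conditionally on everything before the draw of $\hat\psi_k$,

$$\mathbb EX_k\le m_k-\alpha y_k\langle\bar f,\psi_k\rangle+2.5\gamma,\qquad \mathbb EX_k^2\le605V^2\gamma/\tau .$$

Take $\lambda=\tau/(55V^2)$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb Ee^{\lambda X_k}\le\exp(\lambda(\mathbb EX_k+11\gamma))$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$, at all times

$$\sum_kX_k\le\sum_k\big(m_k-\alpha y_k\langle\bar f,\psi_k\rangle\big)+14\gamma M+55V^2\Lambda/\tau .$$

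Combining this with the telescoped bound and (5),

$$\sum_k(1-m_k)\le\alpha F+(1-\alpha+16\gamma)M+63V^2\Lambda/\tau .$$

The choice $\alpha=1+17\gamma$ proves the first claim. The choice $\alpha=2$ proves the second, because the left side is nonnegative and $16\gamma\le1/2$. ∎

### B Proof of Lemma 2

Let $\bar\mu=\mu/\sqrt D$ and $a_t=\|y_t\phi(\mathbf x_t)-\bar\mu\|^2$, so that $\sum_ta_t\le\mathcal A_i$. For an anchor $c$, let $a(c)=\min_\pm\|{\pm c}-\bar\mu\|^2\le2$. An evaluation in round $t$ has $r^2\le2a_t+2a(c)$. If the anchor moves in round $t$, the new anchor has $a(c)\le a_t$.

Call an evaluation *paid* if $a(c)\le2(a_t+1/T)$. The paid evaluations have $\sum r^2\le6(\mathcal A_i+1)$. By the first inequality in (3), the number $P$ of anchor moves at paid evaluations is at most $6(\mathcal A_i+1)+\Lambda$.

A move at an unpaid evaluation starts from $a(c)>2/T$ and at least halves $a(c)$. At most $G-1$ such moves can therefore occur consecutively, and the total number of moves is at most $G(P+1)$.

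The move probabilities sum to $S/2$, so the second inequality in (3) gives

$$S\le4G\big(6(\mathcal A_i+1)+\Lambda+1\big)+4\Lambda\le36G\Lambda(\mathcal A_i+1).\qquad∎$$

### C Proof of Lemma 3

**Sampling failures.** By Hoeffding's inequality, a sign of mass below $1/3$ wins the vote with probability at most $e^{-n_0/18}\le e^{-\Lambda'}$.

By Chernoff's bounds, a screen with $q\ge14\eta$ rejects with probability at most $e^{-9\eta n_1/7}$. A non-automatic screen with $q<4\eta$ passes with probability at most $e^{(4(e-1)-8)\eta n_1}$. Both bounds are at most $e^{-\Lambda'}$. The total failure probability is thus at most $2Te^{-\Lambda'}=\delta/4$.

**Part (a).** Let $\eta'=\eta(1-87\eta)$ and $\ell_t=\ell(\hat y_t,y_t)\in[0,2]$. Let $h_e\le3w_t$ be the charge of learner $e$ in round $t$.

Condition on the past and on a label $s$ of mass at least $1/3$. Consider the *ideal* round, in which the screen is forced to pass whenever $q\ge14\eta$. It agrees with the real round unless a failure occurs. We claim that in the ideal round

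$$\Phi:=\mathbb E\Big[e^{\eta'\ell_t}\sum_ep_e\exp(-\eta h_e)\Big]\le1.\tag{6}$$

Note that $u>28\eta$ implies $q>14\eta$, in which case the ideal round is inspected with probability exactly $q$.

*Case $y_t\ne s$.* Put $x=\sum_ep_e(1-y_tv_e)=2-u$. Learners of mass at least $1/3$ have $y_tv_e\le0$, so $x\ge1/3$. Hence

$$\mathbb E\ell_t=2-(u-28\eta)_+\le x+28\eta\le(1+84\eta)x .$$

Here $w_t=1$, so the charges are not random and $h_e\ge1-y_tv_e$. Since $1-y_tv_e\in[0,2]$,

$$\sum_ep_e\exp(-\eta h_e)\le e^{-\eta(1-\eta)x}.$$

Also $\mathbb Ee^{\eta'\ell_t}\le\exp(\eta'(1+2\eta)\mathbb E\ell_t)$. Now (6) follows from $(1-87\eta)(1+2\eta)(1+84\eta)\le1-\eta$.

*Case $y_t=s$.* If $u\le28\eta$, then $\ell_t=0$ and (6) is immediate. Otherwise $\ell_t=(u-28\eta)/q$ with probability $q$, and $\ell_t=0$ with the remaining probability. Moreover $w_t=w$ with probability $(1-\eta w)/w$. Thus

$$\Phi\le1+q\big(e^{\eta(u-28\eta)/q}-1\big)-\frac{1-\eta w}{w}\sum_ep_e\,\mathbb E\big[1-\exp(-\eta h_e)\,\big|\,w_t=w\big].\tag{7}$$

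The second term is at most $\eta(u-28\eta)(1+2\eta)\le\eta(u-24\eta)$.

To bound the third term, note that by (4) and nonexpansiveness, one call of Train changes the margin by at most $3\sqrt5\,\tau\le7\eta$ in expected absolute value. A call at margin $m$ is charged at least $1-\mathrm{clip}(m)$, which is a 1-Lipschitz function of $m$. Consequently

$$\mathbb E[h_e\mid w_t=w]\ge w(1-sv_e-7\eta w).$$

Apply this to the learners with $sv_e<1$, and use $h_e\ge0$ for the rest. Since $wq\le2$,

$$\sum_ep_e\,\mathbb E[h_e\mid w_t=w]\ge w(u-14\eta).$$

Finally, $1-\exp(-\eta h_e)\ge\eta h_e(1-1.5\eta w)$ and $wu\le4$. The quantity subtracted in (7) is therefore at least

$$\eta(1-2.5\eta w)(u-14\eta)\ge\eta(u-24\eta).$$

This proves (6).

Retirement only decreases $W$. Hence

$$\mathbb I[\text{no failure so far}]\cdot\exp\Big(\eta'\sum_t\ell_t\Big)\cdot\frac WN$$

is a supermartingale. Apply Ville's inequality just before the last round of the epoch, when the current value $Z^-$ is at most $\min\{Z,B\}$. By (2), $\Lambda/\eta\le\eta B$ and $2\le\eta B$. Also $(1-87\eta)^{-1}\le1+105\eta$. In the absence of failures, the loss of the epoch is therefore at most

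$$2+(1+105\eta)(Z^-+\eta B)\le\min\{Z,B\}+110\eta B .$$

**Part (b).** Let $l=\ell(f(\mathbf x_t),y_t)\le2V$ and $\lambda=\eta/(2V)$. Condition on the past and on $s$.

If $y_t\ne s$, then $w_t=1$. If $y_t=s$ and $q<4\eta$, then $w_t=0$. Otherwise $w_t\in\{0,w\}$, $\Pr[w_t=w]\le(1-\eta w)/w$ and $\lambda wl\le\eta w\le1/2$. In this last case, $e^a-1\le a/(1-a)$ gives

$$\mathbb Ee^{\lambda w_tl}\le1+\lambda l\,\frac{1-\eta w}{1-\lambda wl}\le1+\lambda l .$$

So $\mathbb Ee^{\lambda(w_t-1)l}\le1$ in all cases. Ville's inequality bounds the excess weighted loss by $2V\Lambda/\eta$, which is at most $2\eta B$ by (2). ∎

### D Proof of Theorem 1

For each of the first $G$ epochs and each $i$, let

$$\gamma_i^\circ=\frac\eta G\sqrt{\frac{\mathcal A_i+1}{B}} .$$

Let $\gamma_i$ be the least element of $\Gamma$ that is at least $\gamma_i^\circ$, if one exists. Conditionally on the start of each epoch, apply Lemma 3(a), apply Lemma 3(b) to each $f_i^*$, and apply Lemmas 1 and 2 to each learner $(i,\gamma_i)$ with $f=f_i^*$.

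With probability at least $1-6KGe^{-\Lambda}-\delta/4=1-3\delta/4$, all these conclusions hold and no sampling failure occurs. We work on this event.

**One epoch.** Let $Y$ be the loss of $f_i^*$ in the epoch. We claim that

$$\min\{Z,B\}\le Y+100\eta B+\frac{200\eta}{G}\sqrt{B(\mathcal A_i+1)} .\tag{8}$$

The last term equals $200\gamma_i^\circ B$. The claim is trivial if $Y\ge B$. It is also trivial if $\gamma_i$ does not exist, since then $\gamma_i^\circ>1/64$.

Otherwise, let $\gamma=\gamma_i$ and $e=(i,\gamma)$. Lemma 3(b) gives $F\le Y+2\eta B\le2B$. Since $V^2\Lambda/\tau=\gamma B\le B/32$, Lemma 1 gives $M\le12B$. Since $\mathcal A_i+1\le G^2B\gamma^2/\eta^2$, Lemma 2 keeps $S$ within its threshold. So $e$ is never retired.

Using Lemma 1 again, together with $\eta\le\gamma$ and $\ln N\le\Lambda\le\eta^2B$,

$$Z\le H_e+\frac{\ln N}{\eta}\le(1+17\gamma)F+63\gamma B+\eta B\le Y+100\gamma B .$$

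As $\gamma\le\max\{\eta,2\gamma_i^\circ\}$, this proves (8).

**The last allowance.** In a complete epoch, the left side of (8) is $B$. Since $\eta\le2^{-9}$ and $Y\le L_i^*$,

$$0.8B\le L_i^*+200\eta\sqrt{B(\mathcal A_i+1)} .\tag{9}$$

The last term is at most $0.2B+0.2(\mathcal A_i+1)$, and $L_i^*\le\mathcal A_i$. Hence $B\le2(\mathcal A_i+1)$.

Because $B_G>2(DT+1)\ge2(\mathcal A_i+1)$, epoch $G$ is never completed, so there are at most $G$ epochs. By (2), the last term of (9) is also at most $200V\sqrt{\beta\Lambda(\mathcal A_i+1)}$. The allowance $\bar B$ of the last epoch thus satisfies, for every $i$,

$$\bar B\le B_1+\min\Big\{4(\mathcal A_i+1),\ 3L_i^*+500V\sqrt{\beta\Lambda(\mathcal A_i+1)}\Big\}.\tag{10}$$

**Summation.** By Lemma 3(a), (8) and (2), the regret against $f_i^*$ in one epoch is at most

$$210V\sqrt{\beta\Lambda B}+\frac{200}{G}V\sqrt{\beta\Lambda(\mathcal A_i+1)} .$$

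The allowances double and there are at most $G$ epochs. The total regret is therefore $O\big(V\sqrt{\beta\Lambda(\bar B+\mathcal A_i+1)}\big)$. By (10), $\bar B=O(\mathcal A_i+V^2\Lambda)$. ∎

### E Proof of Theorem 2

Work on the event of Appendix D. We apply (3) to polynomially many further counters. We take $\omega=O(\ln(KVT/\delta))$ large enough that their total failure probability is at most $\delta/4$. Fix an epoch with $T'$ rounds.

**Implementation.** Keep the weights in a binary tree of partial sums, so that a draw or a weight change costs $O(\log N)$.

Store each $\theta^j$ as a list of $\nu_j$ sampled terms, each involving at most two instances, with one scalar multiplier common to all blocks. An evaluation computes $r$, reads the cached $\langle\theta^0,c\rangle$, and scans at most one block $j\ge1$. It costs $O(J+\nu_j)$.

After an evaluation, the numbers $\langle\theta^j,\psi^j\rangle$ and $\|\psi^j\|^2$ are known. Each update then takes $O(1)$ time, including the projection and the maintenance of $\|\theta\|^2$, the margin and the cache. Repeated training stops at the first call that makes no update.

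**Work inside a learner.** The retirement rule ensures

$$M\le12B+\frac1{2\eta}\le13B,\qquad S\le36G^3\Lambda B\gamma^2/\eta^2+2 .$$

By (3),

$$\nu_j\le26B\rho_j+\omega=26\,b_j^2V^2\Lambda/\gamma^2+\omega .\tag{11}$$

An evaluation that scans block $j$ has $b_j\le Jr$. It therefore costs $\tilde O(1)+\tilde O(r^2V^2/\gamma^2)$. We count the first part with the selection steps below. The second parts sum to $\tilde O(SV^2/\gamma^2)=\tilde O(V^2B/\eta^2)$.

By (3), the anchor moves at most $S+\omega$ times, and each move costs $O(1+\nu_0)=\tilde O(V^2/\gamma^2)$. The updates cost $O(B)$ in total. Each learner thus uses time $\tilde O(V^2B/\eta^2)$.

**Training and inspection rounds.** In a round with $w_t\ge1$, learners of mass at least $4\eta$ make an update. This mass is $q$ if $y_t=s$, and at least $1/3$ otherwise. Each such learner is charged at least $\eta$, so $W$ is multiplied by at most

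$$1-4\eta(1-e^{-\eta^2})\le1-2\eta^3 .$$

Thus $Z$ increases by at least $2\eta^2$, and there are at most $1+B/(2\eta^2)$ such rounds.

An inspected round has $w_t\ge1$ with conditional probability at least $1/4$. By (3), there are $\tilde O(B/\eta^2)$ inspected rounds. The selection steps of a round of either kind cost $\tilde O(N)$, because a screen draws learners only when $n_1<N$.

**Other rounds.** An alarm that is not inspected has $q<14\eta$. By (3), there are at most $28\eta T'+\omega$ such alarms. In each, either the screen rejects or $N\le n_1$, so the alarm costs $\tilde O(n_1)=\tilde O(1/\eta)$. Steps 1 and 2 cost $\tilde O(1)$ in every round.

**Total.** Since $N=\tilde O(K)$ and $\eta^{-2}\le2^{18}+B/(\beta V^2\Lambda)$, the epoch costs

$$\tilde O(T'+KV^2B/\eta^2)=\tilde O\big(T'+KV^2B+KB^2/\beta\big).$$

Sum over the epochs. Apply the first bound in (10) to $KV^2\bar B$ and the second to $K\bar B^2/\beta$. This gives the stated total time.

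By (11), the space is $\tilde O(KV^2/\eta^2)=\tilde O(KV^2+K\mathcal A_*/\beta)$. A single round makes $\tilde O(N)$ draws, scans each list at most once, and performs at most $N/\eta$ updates. It therefore obeys the same bound. ∎

### F Proof of Theorem 3

We modify the algorithm so that it stops making requests and predicts $1$ if it would exceed $Q$ requests, or if the answers are inconsistent with every kernel. Its guarantee is unaffected. The instances are $T$ fixed distinct points, and we specify a kernel by its Gram matrix on them. It suffices to prove the two terms separately.

**The term $T$.** Take independent uniform labels and $\kappa(\mathbf x_a,\mathbf x_b)=y_ay_b$. The alignment and the optimal loss are zero.

If $Q\le T/2$, then in at least $T/2$ rounds the algorithm predicts without any request involving the current instance. In each such round, its loss is at least $1$ with conditional probability at least $1/2$. By Azuma's inequality, the regret exceeds $T/5>h\sqrt A$ with probability tending to one as $A\to\infty$. This is a contradiction.

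**The construction for the second term.** Put

$$n=\lfloor A/4\rfloor,\qquad \varepsilon=\frac{25h}{\sqrt n},\qquad \zeta=64\ln n,\qquad d_0=\Big\lfloor\frac1{8n\varepsilon^4\zeta}\Big\rfloor .$$

For large $A$, we have $\varepsilon\le1/2$ and $d_0\ge n^{1/3}$. Suppose for a contradiction that, in the first $n$ rounds, the number of requests is at most

$$Q\le\frac{d_0}{576\,n\varepsilon^4\zeta^2}=\Theta\Big(\frac{A^2}{h^8\ln^3A}\Big).\tag{12}$$

For indices up to $n$, draw independently:

- labels with $\Pr[y_a=-1]=1/4$;
- vectors $g_a\sim\mathcal N(0,I_{d_0}/d_0)$;
- scalars $\xi_{ab}=\xi_{ba}\sim\mathcal N(0,1/(16n))$ for $a<b$.

For distinct $a,b\le n$, set

$$4\kappa(\mathbf x_a,\mathbf x_b)=1+\varepsilon^2y_ay_b+\langle g_a,g_b\rangle+\xi_{ab},\qquad \kappa(\mathbf x_a,\mathbf x_a)=1 .$$

With probability tending to one, $\|g_a\|^2\le2$ for all $a$, and the zero-diagonal matrix $\Xi=(\xi_{ab})$ has norm at most $3/4$. The latter holds because a Wigner matrix with standard Gaussian off-diagonal entries has norm $(2+o(1))\sqrt n$ in probability [13].

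On this event, $\mathrm{diag}(3-\varepsilon^2-\|g_a\|^2)+\Xi$ is positive semidefinite, so it is the Gram matrix of some vectors $o_a$. Then $\kappa$ has the unit features $\frac12(1,\varepsilon y_a,g_a,o_a)$. Every round after $n$ receives the feature $(1,0,0,0)$ and the label $1$. Since the mean minimizes the sum of squared distances, the alignment is at most $4n\le A$.

The hypothesis $(2(1-\varepsilon),2,0,0)$ has norm at most $3$. It has no loss after round $n$, and it takes the value $1-\varepsilon+\varepsilon y_t$ for $t\le n$. If $n_-$ labels are negative, its total loss is

$$\sum_{t\le n}(1-y_t)-2\varepsilon n_- .\tag{13}$$

**A change of measure.** Suppose that a procedure adaptively reads independent unit-variance Gaussian coordinates, whose mean vector is either $\mathbf a$ or $\mathbf a'$. Suppose also that $\sum(a_j-a_j')^2\le1/\zeta$ over the distinct coordinates read, on every path. Then every $[0,1]$-valued output $\chi$ satisfies

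$$\mathbb E_{\mathbf a}\chi\le\sqrt e\;\mathbb E_{\mathbf a'}\chi+n^{-2}.\tag{14}$$

Indeed, under $\mathbf a$, the log-likelihood ratio is a martingale with sub-Gaussian variance proxy $1/\zeta$, plus a drift of at most $1/(2\zeta)\le1/4$. It therefore exceeds $1/2$ with probability at most $e^{-\zeta/32}=n^{-2}$.

**The current label is hidden.** We do not condition on positive semidefiniteness in this step. Fix $t\le n$, the other labels and the algorithm's random seed. Let $E$ be an event determined by what the algorithm sees before $y_t$ is revealed. Write $P_\pm$ for probability given $y_t=\pm1$. Define

$$g_t'=g_t,\qquad g_a'=g_a-2\varepsilon^2y_a\,g_t/\|g_t\|^2\quad(a\ne t).$$

Compare the configurations $(g,\,y_t=-1)$ and $(g',\,y_t=1)$. Their kernel entries in row $t$ have the same means.

For large $n$, with probability at least $1-n^{-2}$, we have $\|g_t\|^2\ge1/2$ and $|\langle g_a,g_t\rangle|\le\|g_t\|\sqrt{\zeta/d_0}$ for all $a\ne t$. For such $g$, the means of the other entries of $4\kappa$ differ by at most

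$$4\sqrt2\,\varepsilon^2\sqrt{\zeta/d_0}+8\varepsilon^4\le6\varepsilon^2\sqrt{\zeta/d_0}.$$

By (12), $16nQ\cdot36\varepsilon^4\zeta/d_0\le1/\zeta$. Applying (14) to the noise $\xi$ gives

$$P_-(E\mid g)\le\sqrt e\,P_+(E\mid g')+n^{-2}.$$

Next fix $g_t$ with $\|g_t\|^2\ge1/2$. The map $g\mapsto g'$ shifts the other vectors by a total squared standardized distance of at most $8nd_0\varepsilon^4\le1/\zeta$. Apply (14) again, now to the function $g\mapsto P_+(E\mid g)$. Altogether,

$$P_-(E)\le e\,P_+(E)+4n^{-2}.\tag{15}$$

This inequality survives averaging over the other labels and the seed.

Let $E_t$ be the event that the posterior probability of $y_t=-1$, given the algorithm's view, exceeds $1/2$. By definition, $\frac14P_-(E_t)\ge\frac34P_+(E_t)$. Together with (15), this gives

$$\Pr[E_t]\le P_-(E_t)\le\frac{4n^{-2}}{1-e/3}\le43n^{-2}.$$

So with probability at least $1-43/n$, no $E_t$ occurs.

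**The regret.** Let $\Delta_t=-y_t(1-\mathrm{clip}(\hat y_t))\in[-2,2]$. The algorithm's loss in round $t$ is at least $(1-y_t)-\Delta_t$.

The variables $\Delta_t\,\mathbb I[E_t^c]$ have nonpositive conditional means. By Azuma's inequality, their sum exceeds $6\sqrt n$ with probability at most $e^{-4.5}$. Also $n_-\ge n/5$ with probability tending to one.

Combining these events with (13), for large $A$ there is probability above $0.9$ that the kernel is valid and

$$\mathrm{Reg}_T\ge\tfrac25\varepsilon n-6\sqrt n\ge4h\sqrt n>h\sqrt A .$$

The assumed guarantee bounds this probability by $1/4$, which is a contradiction. ∎
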